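\documentclass[11pt,a4paper]{article}

\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage{fullpage}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage{algorithm}
\usepackage{algpseudocode}
\usepackage[colorlinks=true,linkcolor=blue,urlcolor=blue,citecolor=blue]{hyperref}
\numberwithin{equation}{section}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}{A\ignorespaces}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}[section]

\newcommand{\R}{\mathbb{R}}
\newcommand{\calO}{\mathcal{O}}
\newcommand{\tcalO}{\tilde{\mathcal{O}}}
\newcommand{\calL}{\mathcal{L}}
\newcommand{\calM}{\mathcal{M}}
\newcommand{\D}{\mathrm{D}}
\newcommand{\conv}{\operatorname{conv}}
\newcommand{\norm}[1]{\left\|#1\right\|}
\newcommand{\flow}{f_{\mathrm{low}}}
\newcommand{\Flow}{F_{\mathrm{low}}}
\newcommand{\eps}{\varepsilon}
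\newcommand{\aref}[1]{\hyperref[#1]{A\ref*{#1}}}

\title{A short proof of the complexity of quadratic penalty methods\\
under a PL condition for the constraints}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Goyens and Grapiglia recently bounded the cost of the quadratic penalty method
(QPM) on smooth nonconvex problems whose equality constraints obey a
Polyak--{\L}ojasiewicz (PL) inequality near the feasible set. An
$(\eps_0,\eps_1)$-KKT point is reached within
$\tcalO(\eps_0^{-1}\eps_1^{-2})$ first-order oracle calls, or within
$\tcalO(\eps_0^{-1/2}\eps_1^{-3/2})$ second-order oracle calls. We give a short,
self-contained proof of both bounds. A single inequality controls the objective
and the penalty term at every iterate that fails the stopping test, and the
local PL condition is rewritten so that it holds on the whole space. The
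preliminary steps that locate the iterates are then unnecessary. The argument
recovers the original constants and removes the logarithmic factor. We also
make explicit a condition on the sublevel set that the original proof uses
tacitly, and show that it cannot be omitted.
\end{abstract}

\tableofcontents

\section{Introduction}

This note concerns the problem
\begin{equation}\label{eq:P}\tag{P}
\underset{x\in\R^n}{\textrm{minimize}}\; f(x)\quad\textrm{subject to}\quad c(x)=0,
\end{equation}
with smooth $f\colon\R^n\to\R$ and $c\colon\R^n\to\R^m$. No convexity is
assumed. The Quadratic Penalty Method (QPM) approaches~\eqref{eq:P} by running
an unconstrained solver on
\begin{equation}\label{eq:Q}
Q_\beta(x)=f(x)+\beta\phi(x),\qquad \phi(x)=\tfrac12\norm{c(x)}^2,
\end{equation}
for a geometric sequence of values of $\beta$. Its target is an
\emph{$(\eps_0,\eps_1)$-KKT point}, meaning a point $x$ with
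\begin{equation}\label{eq:kkt}
\norm{c(x)}\le\eps_0\qquad\text{and}\qquad
\|\nabla f(x)-J(x)^\top\lambda\|\le\eps_1\quad\text{for some }\lambda\in\R^m,
\end{equation}
where $J$ is the Jacobian of $c$. Work is counted in calls to a
\emph{$p$th-order oracle}, which evaluates $f$, $c$ and their derivatives up to
order $p$ at one point.

The main result of \citet[Theorems~5.4 and~6.4]{GG} assumes that $\phi$
satisfies the PL inequality near the feasible set. It bounds the number of calls
made by QPM by
\[
\tcalO\bigl(\eps_0^{-1/p}\,\eps_1^{-(p+1)/p}\bigr),\qquad p\in\{1,2\}.
\]
Our purpose is to prove it more simply. Numbered references to that paper follow
its January 2026 version.

\subsection{Contributions}

The original proof rests on eight preliminary results. It imports the bound
$\beta=\calO(\eps_0^{-2})$ from earlier work (Lemma~3.1), and substitutes it into
the decrease condition of QPM to confine the iterates to a sublevel set
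(Lemma~4.2). Arguing by contradiction, it uses the decrease condition again to
place an iterate in the region where PL holds, and improves the bound to
$\calO(\eps_0^{-1})$ (Lemma~4.3). It then counts the subproblems (Theorem~4.4)
and estimates the cost of each (Lemmas~5.1, 5.2, 6.1 and~6.2).

Our proof has two steps, Theorems~\ref{thm:outer} and~\ref{thm:total}, and quotes
no earlier result. It differs from the original in three ways.
\begin{enumerate}
\item \emph{The decrease condition is used once in bounding $\beta$.} We compare
the violation at $x_0$ with the violation at the current iterate, so that one
penalty term absorbs the other. The resulting inequality~\eqref{eq:absorb}
shows that every rejected iterate has $f(x)\le f(x_0)$, whatever the value of
$\beta$. No preliminary bound on $\beta$ is needed to control $\nabla f$.
\item \emph{The iterates are never shown to enter the PL region.} The local
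condition implies the global inequality~\eqref{eq:global}. Its two terms are
exactly those controlled by the two subproblem conditions, so multiplying it by
$\beta$ gives $\beta=\calO(\eps_0^{-1})$ in one line.
\item \emph{The total cost is one geometric series.} This standard device treats
both orders together and needs no estimate of the number of subproblems. It also
removes the logarithm, which \citet{GG} avoid by taking the initial penalty
parameter of order $\eps_0^{-1}$.
\end{enumerate}
Table~\ref{tab:summary} lists the resulting rates, and Corollary~\ref{cor:GG}
recovers the explicit constants of \citet{GG}. Their January 2026 statements
need a correction when the initial or final penalty parameter is very large.
Section~\ref{sec:example} explains this and gives a counterexample to the
uncorrected form.

\begin{table}[ht]
\centering
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{|l|c|c|}
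\hline
 & Without PL & Under PL \\
\hline
Largest penalty parameter & $\calO(\eps_0^{-2})$ & $\calO(\eps_0^{-1})$\\
\hline
First-order oracle calls & $\calO(\eps_0^{-2}\eps_1^{-2})$ &
$\calO(\eps_0^{-1}\eps_1^{-2})$\\
\hline
Second-order oracle calls & $\calO(\eps_0^{-1}\eps_1^{-3/2})$ &
$\calO(\eps_0^{-1/2}\eps_1^{-3/2})$\\
\hline
\end{tabular}
\caption{Rates proved here, for fixed algorithmic parameters $\alpha$ and
$\beta_0$. In \citep{GG} the last two rows carry an additional logarithmic
factor.}
\label{tab:summary}
\end{table}

\subsection{Related literature}

The closest work is \citep{GG}, from which we take the algorithm, the adaptive
tolerance, the assumptions and the constant $\kappa$ in~\eqref{eq:kappa}. A
revision dated December 2026 enlarges the sublevel set that is assumed bounded.
It keeps the route to $\beta=\calO(\eps_0^{-1})$ described above, as well as the
logarithmic factors.

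\citet{Grapiglia} analyzed QPM with a constant tolerance and no regularity
condition, obtaining a rate of $\tcalO(\eps^{-4})$ for $\eps_0=\eps_1=\eps$. The
threshold $4(f(x_0)-\flow)\eps_0^{-2}$ is due to him. Our
inequality~\eqref{eq:absorb} comes from the same comparison with $x_0$, with the
term $f(x)$ retained. Comparison with a known feasible or nearly feasible point
is also a familiar safeguard in augmented Lagrangian methods
\citep{LuZhang,HeLuPong}.

It is standard to combine approximate stationarity with a PL-type condition in
order to bound $\beta\norm{c(x)}$. \citet{Sahin} and \citet{LinMaXu} do so to
derive complexity bounds, and \citet[Theorem~3.7]{KanzowKrueger} do so to bound
multipliers. Summing subproblem costs over geometrically increasing penalties
is also well known; see \citet{KongMeloMonteiro}, whose
$\calO(\eps_0^{-1}\eps_1^{-2})$ bound for linear constraints has no logarithm.
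Inner solvers of a general order $p$ appear in \citep{GrapigliaYuan}.

\subsection{Contents}

Section~\ref{sec:qpm} recalls the algorithm. Section~\ref{sec:outer} bounds the
penalty parameter, and Section~\ref{sec:total} bounds the number of oracle
calls. Section~\ref{sec:example}, which is not part of the proof, discusses the
hypotheses.

\subsection*{Notations}

Norms are Euclidean norms or the operator norms they induce, $\mathbb{B}$ is the
closed unit ball, and $\conv$ denotes the convex hull. Sublevel sets are written
$\calL_F(t)=\{x\in\R^n: F(x)\le t\}$. In $\calO(\cdot)$ the tolerances are at most
one, and the constants of the problem and of the algorithm are regarded as
fixed. The symbol $\tcalO(\cdot)$ also hides logarithms.

\section{The Quadratic Penalty Method}\label{sec:qpm}

The accuracy of the subproblems may be any function $\tau$ such that
\begin{equation}\label{eq:tau}
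\eps_1\le\tau(x)\le\eps_1\max\{1,\norm{c(x)}/\eps_0\}\qquad\text{for all }x\in\R^n.
\end{equation}
This includes $\tau\equiv\eps_1$. It also includes the feasibility-aware
tolerance
$\max\{\eps_1,\min(\tau_{\mathrm{cap}},\eps_1\norm{c(x)}/\eps_0)\}$ of
\citet{GG}, for every $\tau_{\mathrm{cap}}\in[0,+\infty]$.

\begin{algorithm}[ht]
\caption{Quadratic Penalty Method (QPM)}\label{alg:qpm}
\begin{algorithmic}[1]
\State \textbf{Input:} $\eps_0,\eps_1>0$, $\alpha>1$, $\beta_0\ge1$,
$x_0\in\R^n$, and $\tau$ as in~\eqref{eq:tau}.
\For{$k=0,1,2,\dots$}
\State Set $\beta_k=\alpha^k\beta_0$ and compute a point $x_{k+1}$ with
\begin{align}
Q_{\beta_k}(x_{k+1})&\le\min\{Q_{\beta_k}(x_k),Q_{\beta_k}(x_0)\},
\label{eq:decrease}\\
\norm{\nabla Q_{\beta_k}(x_{k+1})}&\le\tau(x_{k+1}).\label{eq:stationary}
\end{align}
\State If $\norm{c(x_{k+1})}\le\eps_0$, stop and return $x_{k+1}$.
\EndFor
\end{algorithmic}
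\end{algorithm}

A returned point has $\tau(x_{k+1})=\eps_1$. Since
$\nabla Q_\beta=\nabla f+\beta J^\top c$, it satisfies~\eqref{eq:kkt} with
$\lambda=-\beta_kc(x_{k+1})$. It remains to bound the work done before QPM stops.

\section{Outer iteration complexity}\label{sec:outer}

The assumptions on the problem are those of \citet{GG}.

\begin{assumption}\label{a:basic}
Both $f$ and $c$ are of class $C^1$, and $f\ge\flow$ on $\R^n$ for some
$\flow\in\R$.
\end{assumption}
\begin{assumption}\label{a:start}
The starting point satisfies $\norm{c(x_0)}\le\eps_0/\sqrt2$.
\end{assumption}
\begin{assumption}\label{a:level}
For some level $\ell\ge f(x_0)$, the set $\calL_f(\ell)$ is bounded.
\end{assumption}
\begin{assumption}[PL condition]\label{a:PL}
For some $R>\eps_0$ and $\sigma>0$, we have
$\norm{\nabla\phi(x)}\ge\sigma\norm{c(x)}$ whenever $\norm{c(x)}\le R$.
\end{assumption}

Write $\Delta=f(x_0)-\flow$. We leave $\ell$ free in order to cover both versions
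of \citep{GG}. The first takes $\ell=f(x_0)+\Delta$, and the revision takes
$\ell=f(x_0)+\alpha\Delta$.

Under~\aref{a:PL},
\begin{equation}\label{eq:global}
\norm{c(x)}\le\max\left\{\frac{\norm{\nabla\phi(x)}}{\sigma},\,
\frac{\norm{c(x)}^2}{R}\right\}\qquad\text{for all }x\in\R^n.
\end{equation}
Indeed, the first entry suffices when $\norm{c(x)}\le R$, and the second suffices
otherwise.

Let $G$ be any upper bound for $\norm{\nabla f}$ on the compact set
$\calL_f(f(x_0))$, and put
\begin{equation}\label{eq:kappa}
\kappa=\max\left\{\frac{G+\eps_1}{\sigma},\,\frac{4\Delta}{R}\right\},\qquad
\bar\beta=\max\left\{\beta_0,\;
\alpha\min\left\{\frac{\kappa}{\eps_0},\,\frac{4\Delta}{\eps_0^2}\right\}\right\}.
\end{equation}

\begin{theorem}[Penalty parameters and outer iterations]\label{thm:outer}
Under~\aref{a:basic}--\aref{a:PL}, every iteration $k$ that QPM starts has
$\beta_k\le\bar\beta$. In particular, there are at most
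$\bar T=1+\log_\alpha(\bar\beta/\beta_0)$ iterations.
\end{theorem}

\begin{proof}
The case $k=0$ is trivial. For $k\ge1$, write $x=x_k$, $\beta=\beta_{k-1}$ and
$r=\norm{c(x)}$. Since $x$ was not returned, $r>\eps_0$. Hence
$\phi(x_0)\le r^2/4$ by~\aref{a:start}, and $\tau(x)\le\eps_1r/\eps_0$
by~\eqref{eq:tau}. The decrease condition $Q_\beta(x)\le Q_\beta(x_0)$ now yields
\begin{equation}\label{eq:absorb}
f(x)+\frac{\beta r^2}{4}\le f(x_0).
\end{equation}
This gives both $\norm{\nabla f(x)}\le G$ and $\beta r^2\le4\Delta$.
Multiplying~\eqref{eq:global} by $\beta$, and using~\eqref{eq:stationary} and then
$r/\eps_0>1$, we obtain
\begin{equation}\label{eq:oneline}
\beta r
\le\max\left\{\frac{\norm{\nabla Q_\beta(x)-\nabla f(x)}}{\sigma},\,
\frac{\beta r^2}{R}\right\}
\le\max\left\{\frac{\eps_1r/\eps_0+G}{\sigma},\,\frac{4\Delta}{R}\right\}
\le\frac{\kappa r}{\eps_0}.
\end{equation}
Thus $\beta\le\kappa/\eps_0$ and $\beta\le4\Delta/\eps_0^2$, so that
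$\beta_k=\alpha\beta\le\bar\beta$.
\end{proof}

\section{Total evaluation complexity}\label{sec:total}

\subsection{First- and second-order inner solvers}

Fix $p\in\{1,2\}$, and let $\calM$ be the inner solver.

\begin{assumption}\label{a:smooth}
Both $f$ and $c$ are of class $C^{p+1}$.
\end{assumption}

\begin{assumption}\label{a:solver}
There are constants $C>0$ and $\rho\ge0$, depending only on $\calM$, with the
following property. Let $F\ge\Flow$ be of class $C^{p+1}$, let
$S=\calL_F(F(\tilde x))$ be bounded, and let $\D^pF$ be $M$-Lipschitz on
$\conv(S)+\rho\mathbb{B}$. Started at $\tilde x$, the method $\calM$ finds a point
$x\in S$ with $\norm{\nabla F(x)}\le\eps$ within
\[
C\,(F(\tilde x)-\Flow)\,M^{1/p}\,\eps^{-(p+1)/p}
\]
evaluations of $F$ and its derivatives up to order $p$.
\end{assumption}

This restates the solver hypotheses of \citet{GG}. Their monotone first-order
solvers satisfy~\aref{a:solver} with $p=1$ and $\rho=0$. Their monotone
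second-order solvers satisfy it with $p=2$ and $\rho$ equal to their step bound
$\Delta_{\max}$.

As in their work, iteration $k$ starts $\calM$ at the point
$\tilde x_k\in\{x_0,x_k\}$ with the smaller value of $Q_{\beta_k}$, and stops it
once~\eqref{eq:decrease} and~\eqref{eq:stationary} hold. The cost of QPM is the
total number of evaluations made by $\calM$, each of which is one oracle call. On
the compact convex set $\Omega=\conv(\calL_f(\ell))+\rho\mathbb{B}$, define
\[
L=\max_{\Omega}\norm{\D^{p+1}f}+\max_{\Omega}\norm{\D^{p+1}\phi}.
\]

\begin{theorem}[Total evaluation complexity]\label{thm:total}
Under~\aref{a:basic}--\aref{a:solver}, suppose that $\ell\ge Q_{\bar\beta}(x_0)$.
Then QPM returns an $(\eps_0,\eps_1)$-KKT point after at most
\begin{equation}\label{eq:total}
\Gamma\,C\,(\ell-\flow)\,(L\bar\beta)^{1/p}\,\eps_1^{-(p+1)/p},
\qquad\text{where}\quad
\Gamma=\min\left\{\bar T,\,\frac{1}{1-\alpha^{-1/p}}\right\},
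\end{equation}
calls to the $p$th-order oracle.
\end{theorem}

\begin{proof}
Consider an iteration $k$ that QPM starts. By Theorem~\ref{thm:outer},
\begin{equation}\label{eq:level}
Q_{\beta_k}(\tilde x_k)\le Q_{\beta_k}(x_0)\le\ell .
\end{equation}
Since $Q_{\beta_k}\ge f\ge\flow$, the sublevel set of $Q_{\beta_k}$ at
$\tilde x_k$ lies in $\calL_f(\ell)$. Since $\beta_k\ge1$, we have
$\norm{\D^{p+1}Q_{\beta_k}}\le L\beta_k$ on the convex set $\Omega$, so
$\D^pQ_{\beta_k}$ is $L\beta_k$-Lipschitz there. Apply~\aref{a:solver} with
$\eps=\eps_1\le\tau$. It shows that~\eqref{eq:decrease}
and~\eqref{eq:stationary} are met within
\[
C\,(\ell-\flow)\,(L\beta_k)^{1/p}\,\eps_1^{-(p+1)/p}
\]
calls. Every iteration is therefore completed, and QPM stops after $T\le\bar T$ of
them. Summing backwards from the last one gives
\[
\sum_{k=0}^{T-1}\beta_k^{1/p}
=\beta_{T-1}^{1/p}\sum_{j=0}^{T-1}\alpha^{-j/p}
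\le\Gamma\,\bar\beta^{1/p}.\qedhere
\]
\end{proof}

If $\beta_0=\calO(\eps_0^{-1})$, for instance if $\beta_0=1$, then
$\bar\beta=\calO(\eps_0^{-1})$ and
\begin{equation}\label{eq:Qx0}
Q_{\bar\beta}(x_0)\le f(x_0)+\bar\beta\eps_0^2/4=f(x_0)+\calO(\eps_0).
\end{equation}
Any fixed margin $\ell-f(x_0)>0$ is then sufficient for all small $\eps_0$. If $f$
is coercive, $\ell$ can be chosen to suit any $\eps_0$. The
bound~\eqref{eq:total} is $\calO(\eps_0^{-1}\eps_1^{-2})$ for $p=1$ and
$\calO(\eps_0^{-1/2}\eps_1^{-3/2})$ for $p=2$.

\subsection{Explicit bounds with and without the PL condition}

We now insert the two levels used by \citet{GG}.

\begin{corollary}[The bounds of Goyens and Grapiglia]\label{cor:GG}
Under~\aref{a:basic}--\aref{a:solver} with $\ell=f(x_0)+\theta\Delta$, let
$\beta_0\le\alpha\kappa\eps_0^{-1}$. Suppose that either
\begin{itemize}
\item[(a)] $\theta=1$, and $x_0$ is feasible or $\eps_0\le4\Delta/(\alpha\kappa)$; or
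\item[(b)] $\theta=\alpha$, and $\beta_0\le4\alpha\Delta\eps_0^{-2}$.
\end{itemize}
Then QPM returns an $(\eps_0,\eps_1)$-KKT point after at most
\begin{equation}\label{eq:GG}
(1+\theta)\,\Gamma\,C\,\Delta\,(\alpha\kappa L)^{1/p}\,
\eps_0^{-1/p}\,\eps_1^{-(p+1)/p}
\end{equation}
oracle calls, and
$\Gamma\le\tilde T:=2+\log_\alpha(\kappa\beta_0^{-1}\eps_0^{-1})$.
\end{corollary}

\begin{proof}
We have $\bar\beta\le\alpha\kappa/\eps_0$, and hence $\bar T\le\tilde T$. In each
case, either $c(x_0)=0$ or $\bar\beta\eps_0^2/4\le\theta\Delta$. Thus
$Q_{\bar\beta}(x_0)\le\ell$ by~\eqref{eq:Qx0}, and Theorem~\ref{thm:total}
applies.
\end{proof}

In the notation of \citet{GG}, one may take $G=L_{f,0}$, and
$L\le L_{f,p}+L_{\phi,p}$. For $\theta=1$, replacing $\Gamma$ by $\tilde T$ and $L$
by this sum turns~\eqref{eq:GG} into the bound of their Theorem~5.4 when $p=1$,
and into that of their Theorem~6.4 when $p=2$. Unlike $\tilde T$, the factor
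$\Gamma$ stays bounded as $\eps_0\to0$.

\begin{remark}[Without the PL condition]
Assumption~\aref{a:PL} enters only through~\eqref{eq:oneline}. Without it,
Theorems~\ref{thm:outer} and~\ref{thm:total} hold with $\kappa=+\infty$. In
case~(b) we then have $\bar\beta=4\alpha\Delta\eps_0^{-2}$ and
$Q_{\bar\beta}(x_0)\le\ell$, which gives the remaining column of
Table~\ref{tab:summary}.
\end{remark}

\section{An illustrative example}\label{sec:example}

Corollary~\ref{cor:GG}(a) has two conditions that are absent from the January
2026 statements in \citep{GG}. Each secures a step that the original proofs also
take.

The condition $\beta_0\le\alpha\kappa\eps_0^{-1}$ says only that $\tilde T\ge1$.
The original proofs use it when they bound $\beta_{T-1}$, since $T$ may equal one.
Without it, the printed bounds can be negative.

The other condition serves only to obtain~\eqref{eq:level}, and our proof applies
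unchanged to every run in which~\eqref{eq:level} holds. The proof of Lemma~5.2
in \citep{GG} asserts that same inequality with $\ell=f(x_0)+\Delta$. It is
derived there from $\beta_k<4\Delta\eps_0^{-2}$, which need not hold at the final
iteration. The last subproblem can then leave the set on which the Lipschitz
constants are measured, and its cost cannot be bounded in terms of them.

\begin{example}[A condition on the level is necessary]
Let $n=m=1$, $c(x)=x$, $x_0=1$, $\eps_0=\sqrt2$, $\eps_1=\beta_0=1$ and
$\alpha=1000$. Put $g(x)=100(x-\frac32)^2$ and $I=[\frac12,\frac52]$. Consider the
smooth coercive functions $f$ such that $f=g$ on $I$ and $f>50$ outside $I$. They
all satisfy~\aref{a:basic}--\aref{a:smooth} with $\flow=0$, $\sigma=1$, $R=2$ and
$\ell=f(x_0)+\Delta=50$. For $\rho\le\frac14$, they share the same constants $G$,
$\kappa$, $L$ and $\tilde T\ge1$.

Let $\calM$ be deterministic, access $f$ only through the oracle, and output only
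points that it has queried. Then, for every $N$, there is such an $f$ on which
QPM does not stop within $N$ oracle calls.
\end{example}

\begin{proof}
The constants agree because $\calL_f(50)=\{x:|x-\frac32|\le1/\sqrt2\}$, so that
$\Omega\subset I$. Also $\kappa\ge50$, so $\tilde T\ge1$.

QPM can return $z$ only if $|z|\le\sqrt2$ and $|f'(z)+\beta_kz|\le1$. For
$z\in[\frac12,\sqrt2]$ we have $f'(z)+\beta_kz=(200+\beta_k)z-300$. This is below
$-15$ when $k=0$, and at least $300$ when $k\ge1$. Hence no point of $I$ can be
returned.

Answer the first $N$ queries according to $g$, with one exception: at $z\notin I$,
report the slope $s(z)=2$ if $z\ge0$ and $s(z)=-2$ if $z<0$. Then
$|s(z)+\beta_kz|\ge2$, so none of these points can be returned either. Let $Z$ be
the finite set of queried points outside $I$. Choose a smooth, compactly
supported $\psi$ with $\psi(t)=t$ near $0$, and set
\[
f(x)=g(x)+\delta\sum_{z\in Z}\bigl(s(z)-g'(z)\bigr)\,
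\psi\Bigl(\frac{x-z}{\delta}\Bigr).
\]
For small $\delta>0$, the added terms have disjoint supports that miss $I$, and
each is smaller than $50$ in absolute value. Since $g>100$ outside $I$, this $f$
belongs to the stated class. It reproduces all the answers given.
\end{proof}

\section*{Conclusions}

The bound on the penalty parameter of QPM follows from two elementary
inequalities: the estimate~\eqref{eq:absorb} at rejected iterates, and the global
form~\eqref{eq:global} of the PL condition. A geometric sum then gives the first-
and second-order bounds of \citet{GG} together, for every feasibility-aware
tolerance. The constants are no larger than the original ones, and the rates
$\calO(\eps_0^{-1}\eps_1^{-2})$ and $\calO(\eps_0^{-1/2}\eps_1^{-3/2})$ hold
without tuning $\beta_0$ to the target accuracy.

\end{document}
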